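\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{thm}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{cor}{Corollary}
\theoremstyle{definition}
\newtheorem{defn}{Definition}
\newtheorem{rem}{Remark}

\newcommand\cW{\mathbf{W}}
\newcommand\cL{\mathbf{L}}
\newcommand\cP{\mathbf{P}}
\newcommand\cZ{\mathbf{Z}}
\newcommand\cp{\mathbf{p}}
\newcommand\csigma{\boldsymbol{\sigma}}
\newcommand\RR{\mathbb{R}}
\newcommand\dd{\,\mathrm{d}}
\newcommand\id{\mathrm{id}}

\title{A Short Proof of the Link Between\\ Deep and Continuous Neural Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Prieur, Lazar and Robu relate deep neural networks of finite width to networks with a continuum of neurons through a discretization and homogenization theorem. We give a proof of this theorem that needs neither auxiliary lemmas nor layerwise error estimates. For discretization, the mesh size is treated as a variable: by dominated convergence, the output is continuous in the mesh size and the input, which range over a compact set. For homogenization, we show that the consistency hypothesis makes the output independent of the width, so the error is zero and bounded variation is not needed. We also determine exactly when each conclusion holds. A complementary compactness argument treats continuous depth.
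\end{abstract}

\noindent\emph{Keywords:} Continuous neural networks, Discretization, Homogenization, Neural ODEs

\section{Introduction}

A hidden layer of a neural network (NN) forms weighted sums over finitely many neurons. Replacing these sums by integrals gives the continuous neural networks (CNNs) of \citet{leroux}, who observed that piecewise constant weights give back an ordinary NN. Multilayer versions were studied in \citep{guss,elmhamdi}. The identification of finite networks with step functions is also standard for graph limits \citep{medvedev,ruiz,yan}, and has a $p$-adic counterpart \citep{zuniga}.

Letting the number of layers grow instead leads from residual NNs to neural ODEs \citep{chen}. This limit was analyzed with the Arzel\`a--Ascoli theorem in \citep{sander,marion}. \citet{plr} combined the two limits in their Distributed Parameter neural Network (DiPaNet), and \citet{loko} developed a related difference-delay model.

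The first main result of \citep{plr}, stated in Section~2.1 therein, is the subject of this paper. It asserts that a deep CNN is approximated by finite networks, uniformly on bounded sets of inputs (\emph{discretization}). It also asserts that a consistent sequence of finite networks with bounded variation is approximated by a deep CNN (\emph{homogenization}). The original proof of the first part uses an approximation lemma and carries quadrature errors from layer to layer. That of the second part builds step functions on a half-line, smooths them by a lemma on bounded variation, and maps the half-line onto $[0,1)$. The closest earlier result is \citep[Theorem~8]{kovachki}, which shows that Riemann sum approximations of neural operators converge uniformly on compact sets of inputs. It concerns activations that do not depend on the neuron, and has no homogenization part.

Here each part is reduced to one induction on the layers. For discretization we borrow the step function identification from the works above, and propagate only boundedness and pointwise continuity. Uniformity then comes from compactness, once, at the end. For homogenization the induction is an algebraic identity, and no limit is taken. The only results used are the dominated convergence theorem and the uniform continuity of continuous functions on compact sets.

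Section~\ref{sec:width} states the main theorem and compares its hypotheses with the original ones. Section~\ref{sec:depth} is an independent complement on neural ODEs and the DiPaNet. Section~\ref{sec:concl} concludes, and the proofs are in the appendix.

\section{Continuous Width Neural Networks}\label{sec:width}

Throughout, $r>0$ is arbitrary, $B=\{X\in\RR^p:\|X\|\le r\}$ and $\|F\|_B=\sup_{X\in B}\|F(X)\|$. Activation functions are continuous.

\subsection{DeepNet and DeepCNN}

We use the models of \citep{plr}. A DeepNet of depth $\ell$ and width $n$ maps $X\in\RR^p$ to $Y\in\RR^q$ by
\begin{equation}\label{eq:net}
Z_0=LX,\qquad Z_{i+1}=\sigma_{i+1}(W_{i+1}Z_i)\quad(0\le i<\ell),\qquad Y=PZ_\ell .
\end{equation}
Here $L\in\RR^{n\times p}$, $W_i\in\RR^{n\times n}$, $P\in\RR^{q\times n}$, and $\sigma_i$ applies a scalar activation $\sigma_i^j$ to the $j$-th component of its argument. A DeepCNN of depth $\ell$ has neurons labeled by $\tau\in[0,1)$:
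\begin{equation}\label{eq:cnn}
\begin{split}
\cZ_0(\tau)&=\cL(\tau)X,\\
\cZ_{i+1}(\tau)&=\csigma_{i+1}\Big(\tau,\int_0^1\cW_{i+1}(\tau,s)\cZ_i(s)\dd s\Big)\quad(0\le i<\ell),\\
Y&=\int_0^1\cP(\tau)\cZ_\ell(\tau)\dd\tau .
\end{split}
\end{equation}
Its parameters are continuous functions $\cL:[0,1)\to\RR^{1\times p}$, $\cP:[0,1)\to\RR^{q\times1}$, $\cW_i:[0,1)^2\to\RR$ and $\csigma_i:[0,1)\times\RR\to\RR$.

The \emph{discretization} of \eqref{eq:cnn} into $n$ neurons is the DeepNet obtained by sampling at the nodes $u_j=(j-1)/n$, $1\le j\le n$:
\begin{equation}\label{eq:sample}
\begin{aligned}
L^{(j:)}&=\cL(u_j), & W_i^{(j,k)}&=\tfrac1n\cW_i(u_j,u_k),\\
P^{(:j)}&=\tfrac1n\cP(u_j),\qquad & \sigma_i^j&=\csigma_i(u_j,\cdot),
\end{aligned}
\end{equation}
where $(j{:})$, $({:}j)$ and $(j,k)$ select a row, a column and an entry. The converse direction relies on the following notion from \citep{plr}.

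\begin{defn}\label{def:cons}
A sequence of DeepNets $(L^n,W_i^n,\sigma_i^n,P^n)$ of depth $\ell$ and widths $n=1,2,\ldots$ is \emph{consistent} if, for all $m\le n$ and all $i$, the matrix $\Pi=[I_m\ \ 0]\in\RR^{m\times n}$ satisfies
\begin{equation}\label{eq:cons}
\Pi L^n=L^m,\quad \Pi W_i^n=W_i^m\Pi,\quad \Pi\circ\sigma_i^n=\sigma_i^m\circ\Pi,\quad P^n=P^m\Pi .
\end{equation}
\end{defn}

The main theorem reads as follows. It is proved in Section~\ref{pf:main}.

\begin{thm}\label{th:main}
Fix a depth $\ell\ge1$.
\begin{itemize}
\item \emph{Discretization.} Let $F$ be the input/output map of a DeepCNN whose parameters are bounded on bounded sets, and let $F_n$ be that of its discretization \eqref{eq:sample}. For every $\varepsilon>0$ there is $\overline n$ such that $\|F_n-F\|_B\le\varepsilon$ for all $n\ge\overline n$.
\item \emph{Homogenization.} Let $F_n$ be the input/output maps of a consistent sequence of DeepNets. There is a DeepCNN whose input/output map $F$ satisfies $F_n(X)=F(X)$ for all $n\ge1$ and all $X\in\RR^p$.
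\end{itemize}
\end{thm}

The second item is stronger than the original one, which also assumes bounded variation and concludes only that $\|F_n-F\|_B\le\varepsilon$ for large $n$. In the first item, \citet{plr} take $\cL,\cP,\cW_i$ uniformly continuous, hence bounded. The activations are continuous in their statement and uniformly continuous in their proof. The latter property implies boundedness on bounded sets, and so does continuity on $[0,1]\times\RR$.

\begin{rem}\label{rem:pole}
If nothing at all is required of $\csigma_i$ as $\tau\to1$, the discretization statement is false. Take $\ell=p=q=1$, $\cL=\cP=\cW_1=1$ and $\csigma_1(\tau,y)=y(1-\tau)^{y^2-1}$, which is continuous on $[0,1)\times\RR$. All integrals converge, and $F(0)=0$ while $F(X)=1/X$ for $X\ne0$. Every DeepNet is bounded on $B$, so none approximates $F$.
\end{rem}

\begin{rem}\label{rem:nested}
The exact equality in Theorem~\ref{th:main} reflects how restrictive \eqref{eq:cons} is: the output depends on the first neuron of each layer only. Asking merely that each matrix be the upper left block of the next would not suffice, even with bounded variation. Indeed, for $\ell=p=q=1$, ReLU activations and all entries equal to $1$, one has $F_n(1)=n^2$.
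\end{rem}

The next result, proved in Section~\ref{pf:sharp}, gives the exact range of validity of both approximation statements. Its first item covers every remaining case in which the original conclusion is true, including activations that blow up as $\tau\to1$. Its second item applies whatever hypothesis is put in place of Definition~\ref{def:cons}.

\begin{prop}\label{prop:sharp}
Fix a depth $\ell\ge1$ for all networks.
\begin{itemize}
\item Let $F$ be the map of any DeepCNN whose output is defined on $B$. There are DeepNets of widths $n=1,2,\ldots$ whose maps satisfy $\|F_n-F\|_B\to0$ if and only if $F$ is continuous on $B$.
\item Let $F_n$ be the maps of any sequence of DeepNets. They converge uniformly on $B$ if and only if, for every $\varepsilon>0$, there is a DeepCNN whose map $F$ satisfies $\|F_n-F\|_B\le\varepsilon$ for all large $n$.
\end{itemize}
\end{prop}

\subsection{DeepResNet and DeepResCNN}

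The residual models, DeepResNet and DeepResCNN, add $Z_i$ and $\cZ_i(\tau)$ to the right-hand sides of the recursions in \eqref{eq:net} and \eqref{eq:cnn}. Their outputs may contain a further term $QZ_0$ or $\int_0^1\mathbf Q(\tau)\cZ_0(\tau)\dd\tau$, where $Q$ is treated like $P$ in \eqref{eq:sample} and \eqref{eq:cons}.

\begin{cor}\label{cor:res}
Theorem~\ref{th:main} also holds for DeepResNets and DeepResCNNs.
\end{cor}

\section{Continuous Depth and the DiPaNet}\label{sec:depth}

The remaining architectures of \citep{plr} fit into one equation. Let $T>0$, let $K$ be a compact metric space with a finite Borel measure $\mu$, and let $\theta:[0,T]\to[0,T]$. Let $\cp=(\cL,\cP,\cW,\csigma)$ be continuous functions on $K$, $K$, $K^2\times[0,T]$ and $K\times[0,T]\times\RR$ respectively. The network $(\cp,\mu,\theta)$ is
\begin{equation}\label{eq:dipa}
\begin{split}
\cZ(\tau,t)&=\cL(\tau)X+\int_0^t\csigma\Big(\tau,\theta(s),\int_K\cW(\tau,u,\theta(s))\cZ(u,\theta(s))\dd\mu(u)\Big)\dd s,\\
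Y&=\int_K\cP(\tau)\cZ(\tau,T)\dd\mu(\tau).
\end{split}
\end{equation}
For $\theta=\id$, this is the DiPaNet when $\mu$ is the Lebesgue measure $\lambda$ on $K=[0,1]$. It is the NeuralODE when $\mu$ is the counting measure on $K=\{1,\ldots,n\}$.

Depth is discretized by taking $\theta=\rho_\ell$, where $\rho_\ell(s)=\frac T\ell\lfloor\frac{\ell s}T\rfloor$. The states at the times $t_i=iT/\ell$ then form a DeepResCNN or a DeepResNet, with weights $\cW(\cdot,\cdot,t_i)$ and activations $\frac T\ell\csigma(\cdot,t_i,\cdot)$. Every residual network without the term $Q$, and with parameters continuous on $K$, arises in this way by linear interpolation in $t$. Width is discretized by replacing $\lambda$ with $\lambda_n=\frac1n\sum_{j=1}^n\delta_{u_j}$. The states at the nodes then form a NeuralODE or a DeepResNet, and they determine all other states through \eqref{eq:dipa}.

\begin{defn}
The network $(\cp,\mu,\id)$ is \emph{well posed} if, for each $X\in B$, \eqref{eq:dipa} has a continuous solution on $K\times[0,T]$, and any continuous solution on $K\times[0,T']$, $T'\le T$, is its restriction. A \emph{refinement} of $(\mu,\id)$ is a sequence $(\mu_k,\theta_k)$ of the form $(\mu,\rho_{\ell_k})$ or, when $\mu=\lambda$, of the form $(\lambda_{n_k},\id)$ or $(\lambda_{n_k},\rho_{\ell_k})$, with $n_k,\ell_k\to\infty$.
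\end{defn}

\begin{thm}\label{th:depth}
Let $(\mu_k,\theta_k)$ be a refinement of $(\mu,\id)$.
\begin{itemize}
\item \emph{Discretization.} If $(\cp,\mu,\id)$ is well posed, the outputs of $(\cp,\mu_k,\theta_k)$ converge to its output uniformly on $B$.
\item \emph{Homogenization.} Let $(\cp_k)$ be uniformly bounded and equicontinuous on compact sets. A subsequence converges uniformly on compact sets to some $\cp$. If $(\cp,\mu,\id)$ is well posed, the outputs of $(\cp_k,\mu_k,\theta_k)$ converge to its output uniformly on $B$ along this subsequence.
\end{itemize}
When $\theta_k=\id$, this means that for large $k$ all maximal solutions with input in $B$ reach time $T$, and that the convergence holds for any choice of them.
\end{thm}

The proof is in Section~\ref{pf:depth}. No relation between $n_k$ and $\ell_k$ is required, and $\csigma$ need not be Lipschitz.

\begin{rem}
Theorem~\ref{th:depth} has two qualifications that are absent from the statement in \citep[Section~3.1]{plr}, although the proof given there uses a Lipschitz constant and extracts subsequences. First, continuity alone does not determine the output, as $\dot z=\sqrt{|z|}$, $z(0)=0$ shows. Second, homogenization can fail for the full sequence. Consider the scalar DeepResNets with $L=P=W_i^\ell=1$ and $\ell\sigma_i^\ell=(-1)^\ell\tanh$, whose rescaled parameters are uniformly bounded and equicontinuous. At $X=1$ the output is at least $1+\tanh1$ for even $\ell$, and lies in $[0,1]$ for odd $\ell$.
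\end{rem}

\section{Conclusion}\label{sec:concl}

Discretization in width expresses the continuity of one function on a compact set, and homogenization of a consistent sequence is an exact identity. This yields the link between DeepNets and DeepCNNs without error propagation, bounded variation or smoothing. Like the original theorem, the discretization result gives no rate, for which one would need moduli of continuity of the parameters.

\appendix
\section{Technical proofs}

\subsection{Proof of Theorem~\ref{th:main}}\label{pf:main}

$\bullet$ \emph{Discretization.} Let $H=\{0\}\cup\{1/n:n\ge1\}$. For $\tau\in[0,1)$, put $[\tau]_0=\tau$ and $[\tau]_h=h\lfloor\tau/h\rfloor$ if $h>0$. The map $h\mapsto[\tau]_h$ is continuous on $H$, because $|[\tau]_h-\tau|\le h$ and $0$ is the only accumulation point of $H$. For $(h,X)\in H\times B$, define
\begin{align*}
z_0(\tau;h,X)&=\cL([\tau]_h)X,\\
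z_{i+1}(\tau;h,X)&=\csigma_{i+1}\Big([\tau]_h,\int_0^1\cW_{i+1}([\tau]_h,[s]_h)\,z_i(s;h,X)\dd s\Big),\\
G(h,X)&=\int_0^1\cP([\tau]_h)\,z_\ell(\tau;h,X)\dd\tau .
\end{align*}
For $h=0$ these are the equations \eqref{eq:cnn}, so $G(0,\cdot)=F$. For $h=1/n$ all integrands are constant on each interval $[u_j,u_j+1/n)$. The equations then reduce to \eqref{eq:net} with the parameters \eqref{eq:sample}, so $G(1/n,\cdot)=F_n$.

We claim that each $z_i$ is bounded on $[0,1)\times H\times B$, measurable in $\tau$, and continuous in $(h,X)$ for each fixed $\tau$. This is clear for $z_0$. If $z_i$ has these properties, so does the integral in the second line, by dominated convergence (as a function of $\tau$, it is continuous if $h=0$ and a step function otherwise). Then $z_{i+1}$ has them too, since $\csigma_{i+1}$ is continuous and bounded on bounded sets.

By dominated convergence once more, $G$ is continuous on the compact set $H\times B$, hence uniformly continuous. Therefore
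\[
\|F_n-F\|_B=\|G(1/n,\cdot)-G(0,\cdot)\|_B\longrightarrow0 .
\]

\noindent$\bullet$ \emph{Homogenization.} Let $Z_i^n$ be the hidden states of the $n$-th network for an input $X$, and use \eqref{eq:cons} with $m=1$. We have $\Pi Z_0^n=L^1X=Z_0^1$. If $\Pi Z_i^n=Z_i^1$, then
\[
\Pi Z_{i+1}^n=\sigma_{i+1}^1(\Pi W_{i+1}^nZ_i^n)=\sigma_{i+1}^1(W_{i+1}^1\Pi Z_i^n)=Z_{i+1}^1 .
\]
Hence $F_n(X)=P^1\Pi Z_\ell^n=P^1Z_\ell^1=F_1(X)$. The DeepCNN with the parameters
\[
\cL(\tau)=L^1,\qquad\cW_i(\tau,s)=W_i^1,\qquad\csigma_i(\tau,\cdot)=\sigma_i^1,\qquad\cP(\tau)=P^1
\]
has constant states $\cZ_i(\tau)=Z_i^1$, so its map is also $F_1$. \qed

\medskip
Corollary~\ref{cor:res} has the same proof. The three properties of $z_i$ and the relation $\Pi Z_i^n=Z_i^1$ are preserved by sums, and the term in $Q$ is handled like the term in $P$.

\subsection{Proof of Proposition~\ref{prop:sharp}}\label{pf:sharp}

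$\bullet$ A uniform limit of continuous maps is continuous. For the converse we use a classical argument of ridge approximation, see \citep{pinkus}. The functions $X\mapsto e^{aX}$, $a\in\RR^{1\times p}$, span an algebra that contains the constants and separates points. By the Stone--Weierstrass theorem, such an algebra is dense in $C(B)$. Thus a continuous $F$ is within any given $\varepsilon$ of a sum $\sum_{j=1}^mc_je^{a_jX}$ with $c_j\in\RR^q$. This sum is a DeepNet of any width $n\ge m$. Take the $a_j$ as rows of $L$ and the $c_j$ as columns of $P$, padded with zeros, and take $W_i=I_n$, $\sigma_1^j=\exp$, and ReLU activations in the other layers.

\medskip
\noindent$\bullet$ If the DeepCNNs exist, the triangle inequality shows that $(F_n)$ is uniformly Cauchy. Conversely, choose $\overline n$ with $\|F_n-F_{\overline n}\|_B\le\varepsilon$ for all $n\ge\overline n$. It remains to see that any DeepNet \eqref{eq:net} has the same map as some DeepCNN.

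Choose continuous $\varphi,\psi:[0,1]\to\RR^n$ such that the components $\varphi_j$ have disjoint closed supports, $\int_0^1\varphi_j^2=1$, and $\psi$ equals the $j$-th unit vector on the support of $\varphi_j$. Then $\int_0^1\varphi\varphi^\top=I_n$. Set
\begin{align*}
\cL(\tau)&=\varphi(\tau)^\top L, & \cW_i(\tau,s)&=\psi(\tau)^\top W_i\varphi(s),\\
\cP(\tau)&=P\varphi(\tau), & \csigma_i(\tau,y)&=\textstyle\sum_j\varphi_j(\tau)\sigma_i^j(y).
\end{align*}
We have $\cZ_0=\varphi^\top Z_0$. If $\cZ_i=\varphi^\top Z_i$, the inner integral in \eqref{eq:cnn} is $\psi(\tau)^\top W_{i+1}Z_i$. On the support of $\varphi_j$ this is the $j$-th component of $W_{i+1}Z_i$, so $\cZ_{i+1}=\varphi^\top Z_{i+1}$. The output is therefore $PZ_\ell$. \qed

\subsection{Proof of Theorem~\ref{th:depth}}\label{pf:depth}

We adapt the classical compactness argument for Euler polygons \citep[Chapter~1]{coddington}. The subsequence in the second item comes from the Arzel\`a--Ascoli theorem. For both items, it thus suffices to prove that the outputs converge when $\cp_k\to\cp$ uniformly on compact sets and $(\cp,\mu,\id)$ is well posed. Let $F$ be the map of the latter network. The measures $\mu_k$ have the same mass as $\mu$ and converge to it weakly.

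Let $X_k\to X$ in $B$, let $\cZ$ be the state of $(\cp,\mu,\id)$ for the input $X$, and fix $M>\max|\cZ|$. Let $\cZ^k$ be a maximal solution for $(\cp_k,\mu_k,\theta_k)$ and $X_k$. If $\theta_k=\rho_{\ell_k}$, it is given on $[0,T]$ by a recursion. Otherwise its values at the nodes solve an ODE with continuous right-hand side. By Peano's existence and continuation theorems, it exists and either reaches $T$ or is unbounded. For large $k$ we have $\max_\tau|\cZ^k(\tau,0)|<M$. Let $T_k$ be the first time at which $\max_\tau|\cZ^k(\tau,t)|=M$, or $T_k=T$ if there is none, and hold $\cZ^k$ constant in $t$ after $T_k$.

Since $\theta_k(s)\le s$, the inner integrals in \eqref{eq:dipa} stay in a fixed compact interval up to time $T_k$. The $\cp_k$ are uniformly bounded and equicontinuous on compact sets. Hence the $\cZ^k$ are uniformly Lipschitz in $t$. They are also equicontinuous in $\tau$, uniformly in $t$, because $\tau$ enters the right-hand side of \eqref{eq:dipa} only through the parameters. By Arzel\`a--Ascoli, along a subsequence $\cZ^k\to\cZ^*$ uniformly and $T_k\to T^*$.

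For $t<T^*$, we pass to the limit in the inner integral by uniform and weak convergence, and in the outer one by dominated convergence. Together with $\cZ^*(\cdot,0)=\cL X$ and continuity at $T^*$, this shows that $\cZ^*$ solves the limit equation on $K\times[0,T^*]$. So $\cZ^*=\cZ$ there, and
\[
\max_\tau|\cZ^k(\tau,T_k)|\longrightarrow\max_\tau|\cZ(\tau,T^*)|<M .
\]
Along the subsequence we thus have $T_k=T$ for large $k$, and the outputs $Y_k$ tend to $F(X)$. The same argument with $(\cp,\mu,\id)$ in place of $(\cp_k,\mu_k,\theta_k)$, applied to every subsequence of $(X_k)$, shows that $F$ is continuous on $B$.

If the conclusion failed, there would be $\varepsilon>0$ and, along a subsequence, inputs $X_k\to X$ with solutions that either do not reach $T$ or satisfy $\|Y_k-F(X_k)\|>\varepsilon$. This contradicts the previous paragraph. \qed

\section{Nomenclature}

\begin{center}
\begin{tabular}{llll}
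\hline
Architecture & Width & Depth & Model\\
\hline
DeepNet, DeepResNet & finite & finite & \eqref{eq:net} and its residual form\\
DeepCNN, DeepResCNN & continuous & finite & \eqref{eq:cnn} and its residual form\\
NeuralODE & finite & continuous & \eqref{eq:dipa}, $K$ finite, $\theta=\id$\\
DiPaNet & continuous & continuous & \eqref{eq:dipa}, $\mu=\lambda$, $\theta=\id$\\
\hline
\end{tabular}
\end{center}

\begin{thebibliography}{99}

\bibitem[Chen et~al.(2018)]{chen}
R.T.Q. Chen, Y. Rubanova, J. Bettencourt and D. Duvenaud. Neural ordinary differential equations. \emph{NeurIPS}, 2018.

\bibitem[Coddington and Levinson(1955)]{coddington}
E.A. Coddington and N. Levinson. \emph{Theory of Ordinary Differential Equations}. McGraw-Hill, 1955.

\bibitem[El-Mhamdi et~al.(2019)]{elmhamdi}
E.-M. El-Mhamdi, R. Guerraoui, A. Kucharavy and S. Volodin. The probabilistic fault tolerance of neural networks in the continuous limit. arXiv:1902.01686, 2019.

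\bibitem[Guss(2016)]{guss}
W.H. Guss. Deep function machines: generalized neural networks for topological layer expression. arXiv preprint, 2016.

\bibitem[Kovachki et~al.(2023)]{kovachki}
N. Kovachki, Z. Li, B. Liu, K. Azizzadenesheli, K. Bhattacharya, A. Stuart and A. Anandkumar. Neural operator: learning maps between function spaces with applications to PDEs. \emph{Journal of Machine Learning Research}, 24, 2023. arXiv:2108.08481.

\bibitem[Le~Roux and Bengio(2007)]{leroux}
N. Le~Roux and Y. Bengio. Continuous neural networks. \emph{AISTATS}, PMLR 2:404--411, 2007.

\bibitem[Loko et~al.(2026)]{loko}
E. Loko, T. Meurer and C. Prieur. State-feedback control by means of infinite-dimensional neural networks. arXiv:2612.31399, 2026.

\bibitem[Marion et~al.(2023)]{marion}
P. Marion, Y.-H. Wu, M.E. Sander and G. Biau. Implicit regularization of deep residual networks towards neural ODEs. arXiv:2309.01213, 2023.

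\bibitem[Medvedev(2014)]{medvedev}
G.S. Medvedev. The nonlinear heat equation on dense graphs and graph limits. \emph{SIAM Journal on Mathematical Analysis}, 46, 2014.

\bibitem[Pinkus(1999)]{pinkus}
A. Pinkus. Approximation theory of the MLP model in neural networks. \emph{Acta Numerica}, 8:143--195, 1999.

\bibitem[Prieur et~al.(2025)]{plr}
C. Prieur, M. Lazar and B. Robu. A unified representation of neural networks architectures. arXiv:2512.17593, 2025.

\bibitem[Ruiz et~al.(2020)]{ruiz}
L. Ruiz, L.F.O. Chamon and A. Ribeiro. Graphon neural networks and the transferability of graph neural networks. \emph{NeurIPS}, 2020.

\bibitem[Sander et~al.(2022)]{sander}
M.E. Sander, P. Ablin and G. Peyr\'e. Do residual neural networks discretize neural ordinary differential equations? arXiv:2205.14612, 2022.

\bibitem[Yan et~al.(2025)]{yan}
M. Yan, C. Kulick and S. Tang. On the convergence and size transferability of continuous-depth graph neural networks. arXiv:2510.03923, 2025.

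\bibitem[Z\'u\~niga-Galindo(2026)]{zuniga}
W.A. Z\'u\~niga-Galindo. Critical organization of $p$-adic deep neural networks. arXiv:2601.19070, 2026.

\end{thebibliography}

\end{document}
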